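# Axiomatic Graph Clustering in Polynomial Time, and a Barrier at Mixing One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a graph clustering quality function can satisfy the six axioms of van Laarhoven and Marchiori, be efficiently maximizable, and find planted communities. We construct one that does all three, with no parameter to tune. On every weighted graph it can be maximized to within $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For every fixed mixing parameter below $1/2$, its optimum contains each sufficiently large node set that is a near-perfect expander with a pseudorandom boundary, whatever the rest of the graph is. In particular, it recovers assortative planted partitions on $n$ nodes with such mixing and with any number and sizes of clusters, once the expected internal degrees exceed a constant times $\log n\,(\log\log n)^2$.

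We also show that no monotonic sum of local cluster scores can keep this guarantee and go further, regardless of running time. On a graph of many planted cliques joined by random edges, with any fixed mixing above $1/2$, every such function with high probability prefers a single cluster to the cliques.

## 1 Introduction

The axiomatic study of clustering goes back to the impossibility theorem of Kleinberg (2002) and its reformulation for quality functions by Ackerman and Ben-David (2008). Van Laarhoven and Marchiori (2014) brought it to graphs. They proposed six axioms, showed that modularity violates two of them, and derived a family of quality functions that does not.

They intended the axioms as necessary conditions, and left aside both which quality function is best and how to maximize it. A user needs answers to both, and the outlook has been poor. Maximizing modularity is NP-hard (Brandes et al., 2008). Even its exact optimum can merge small communities (Fortunato and Barthélemy, 2007). With a resolution parameter, it can merge small communities and split large ones at the same time, and Lancichinetti and Fortunato (2011) conjectured that global optimization cannot avoid this.

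In this paper we show that the axioms, efficient maximization and recovery are compatible, and we find the point at which our recovery guarantee must stop. We measure difficulty by the mixing parameter, the fraction of a node's edge weight that leaves its community (Lancichinetti et al., 2008).

Section 2 recalls the axioms. Section 3 defines the *margin quality function*, which compares the algebraic connectivity of a cluster with the strength of its boundary, and shows that it satisfies all six.

In Section 4 we maximize this function in polynomial time, to any precision and without assumptions on the graph. The reason is structural. If two sets with positive score meet, then the larger contains most of the smaller, so their intersection graph is chordal.

Section 5 shows that large spectrally homogeneous sets with a pseudorandom boundary and mixing at most $\mu<1/2$ are neither merged nor split. For assortative planted partitions with such mixing and slightly superlogarithmic degrees, the difficulty conjectured by Lancichinetti and Fortunato can therefore be avoided.

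Section 6 concerns all monotonic quality functions that are sums of local cluster scores. If such a function recovers clusterings into sets of the above kind at mixing $\mu$, then it fails on randomly joined cliques at mixing $1-\mu$.

### 1.1 Related Work

Other quality functions are known to satisfy the axioms or variants of them. Examples are the constant Potts model (Traag et al., 2011; Willson and Warnow, 2024), which has a resolution parameter, and the size-normalized functions of Browet et al. (2016). Browet et al. also found experimentally that satisfying the axioms does not ensure useful clusterings.

Statistically consistent quality functions were studied by Bickel and Chen (2009), without a polynomial-time maximization algorithm. Semidefinite relaxations recover block models efficiently (Abbe et al., 2016; Hajek et al., 2016; Perry and Wein, 2015). For a fixed number of blocks they succeed under weaker conditions than ours. However, they use information about the model, and on general graphs they do not maximize a quality function over clusterings. We know of no earlier quality function that has been shown to combine the axioms, tractability on all graphs, and recovery at constant mixing.

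Several ingredients come from earlier work. Defining a cluster by comparing its inside with its boundary goes back at least to Apresjan (1966); see also Radicchi et al. (2004) and Kannan et al. (2004). Ling and Strohmer (2018) compare algebraic connectivity with outgoing degree to certify optimal ratio cuts. Oveis Gharan and Rezaei (2015) use a Laplacian constraint in a semidefinite program to find induced expanders, and we lift such a constraint in the manner of Lovász and Schrijver (1991). Our lower bound uses voltage covers (Gross and Tucker, 1987). The use of covers against local rules goes back to Angluin (1980).

## 2 Definitions and Notation

A *graph* $G=(V,E)$ has $n$ nodes and symmetric weights $E(i,j)\ge0$, with self loops allowed. We write $E(A,U)=\sum_{i\in A,j\in U}E(i,j)$. The sizes of node sets $S,T,A,U$ are denoted by $s,t,a,u$. A *clustering* $C$ is a partition of $V$, and $i\sim_C j$ means that $i$ and $j$ share a cluster. A *quality function* assigns a real number $Q(G,C)$ to each clustering. We write $J$ for an all-ones matrix and $\|\cdot\|$ for the spectral norm.

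The axioms of van Laarhoven and Marchiori are the following.

1. *Permutation invariance.* Renaming nodes does not change $Q$.
2. *Scale invariance.* Multiplying all weights by a positive constant preserves the order of clusterings.
3. *Richness.* Each clustering is the unique optimum of some graph. (They require this only for non-trivial clusterings.)
4. *Monotonicity.* $Q(G,C)$ does not decrease when weights inside clusters of $C$ increase and weights between them decrease.
5. *Locality.* If two clusterings differ only in how they partition a set $S$, their order depends only on these two partitions and on the edges with an endpoint in $S$.
6. *Continuity.* $Q(G,C)$ is continuous in the weights.

Locality is usually obtained by summing over clusters. Let $N(S)$ be the set of nodes outside $S$ with an edge of positive weight to $S$.

**Definition 1 (Additivity).** A quality function is *additive* if $Q(G,C)=\sum_{S\in C}q(G,S)$, where $q(G,S)=q(G',S')$ whenever some bijection from $S\cup N(S)$ to $S'\cup N(S')$ maps $S$ onto $S'$ and preserves the weights of all pairs with a node in $S$.

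Additivity implies permutation invariance and locality. Adaptive scale modularity, normalized cut and the constant Potts model are all additive.

The Laplacian of the subgraph induced by $S$ is
$$L_S=\sum_{\{i,j\}\subseteq S}E(i,j)(e_i-e_j)(e_i-e_j)^\top .$$
For $s\ge2$, let $\lambda(S)$ be its second smallest eigenvalue, the algebraic connectivity (Fiedler, 1973). For singletons put $\lambda(\{i\})=E(i,i)$. Testing $L_S$ on a centered indicator vector gives
$$E(A,S\setminus A)\ge\lambda(S)\,a(s-a)/s\qquad\text{for all }A\subseteq S.\tag{1}$$

The *boundary matrix* $B_S$ has entries $E(i,j)$, with rows $i\in S$ and columns $j\notin S$. Let $b(S)$ be its largest row or column sum. If $A=T\cap S$ and $U=T\setminus S$ are both non-empty, then (1) applied to $T$ gives
$$\lambda(T)\le E(A,U)\,(1/a+1/u)\le 2b(S).\tag{2}$$

## 3 The Margin Quality Function

A community should be harder to cut than to separate from its surroundings. The first quantity is measured by $\lambda(S)$. For the second, we ask that no node carries much boundary weight, and that no part of the boundary is much denser than the community.

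Both requirements include a slack, which may become small for large sets. Put
$$r(s)=3+\lfloor\log_2\log_2(2s)\rfloor,\qquad\Theta_s=\{1/3,1/4,\dots,1/r(s)\}.$$

**Definition 2 (Boundary strength).** The *boundary strength* $\beta(S)$ is the least $\beta\ge0$ for which there are a slack $\theta\in\Theta_s$ and a real matrix $R$ such that

- **(B1)** $b(S)\le(1-\theta)\beta$, and
- **(B2)** $B_S\le(1-\theta)\frac{\beta}{s}J+R$ entrywise, with $\|R\|\le\theta^2\beta$.

We set $\beta(V)=0$. The choice $R=B_S$ works for large $\beta$, and the minimum is attained by compactness.

**Definition 3 (Margin quality function).** The *margin* of $S$ is $\lambda(S)-\beta(S)$. A *community* is a set with positive margin. We define
$$Q_{\rm margin}(G,C)=\sum_{S\in C}q(S),\qquad q(S)=\frac{\max\{\lambda(S)-\beta(S),0\}}{s!}.$$

The factorial ensures that a community with a reasonable margin scores higher than any larger set that meets it.

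**Theorem 1.** *$Q_{\rm margin}$ is additive and satisfies all six axioms.*

**Proof.** Zero columns of $B_S$ do not affect $\beta(S)$, because the corresponding columns of $R$ can be deleted or set to zero. So $Q_{\rm margin}$ is additive, hence permutation invariant and local. Both $\lambda$ and $\beta$ scale linearly with the weights, which gives scale invariance.

Increasing an internal weight cannot decrease $\lambda(S)$, and decreasing a boundary weight preserves (B1) and (B2). This gives monotonicity.

For fixed $\theta$, let $\beta_\theta(B)$ be the least admissible value for a boundary matrix $B$. It is homogeneous, monotone and subadditive. Hence $|\beta_\theta(B)-\beta_\theta(B')|\le\delta\beta_\theta(J)$ when all entries differ by at most $\delta$. So $\beta=\min_\theta\beta_\theta$ is continuous, as is $\lambda$.

For richness, turn each cluster of a given $C$ into a clique with unit weights. Give each singleton cluster a unit self loop, and add no other edges. The clusters of $C$ have $\lambda>0=\beta$. A set that meets two clusters has $\lambda=0$, and so does a singleton inside a larger cluster. A proper subset $T$ of a cluster with $t\ge2$ has $\lambda(T)=t\le b(T)\le\beta(T)$. The communities are thus exactly the clusters of $C$, and $C$ is the unique optimum. ∎

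## 4 Maximizing the Margin

To maximize $Q_{\rm margin}$ we must find the communities and then choose a disjoint family of them. Both steps rest on the fact that no well connected set of the same size can straddle the boundary of a community.

### 4.1 Sets That Straddle a Boundary

We prove this fact for a convex relaxation of sets. Take one variable $x_i$ per node, and identify $x_i^2$ with $x_i$.

**Definition 4 (State).** An *$s$-state* is a linear functional $\langle\cdot\rangle$ on polynomials of degree at most four, with $\langle1\rangle=1$, such that for all monomials $m$ of degree at most two and all nodes $i,j$,

- **(S1)** $0\le\langle mx_ix_j\rangle\le\langle mx_i\rangle\le\langle m\rangle$,
- **(S2)** $\sum_k\langle mx_k\rangle=s\langle m\rangle$ and $\sum_k\langle mx_ix_k\rangle=s\langle mx_i\rangle$,
- **(S3)** the matrix $(\langle mx_kx_l\rangle)_{k,l}$ is positive semidefinite.

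Evaluation at the indicator vector of a set of size $s$ is an $s$-state.

**Lemma 2.** *Let $S$ have $s\ge2$ nodes, let $\tau>\beta(S)$, and put*
$$f=\sum_{i\in S}x_i,\qquad g=\sum_{j\notin S}x_j,\qquad h=\sum_{i\in S,\,j\notin S}E(i,j)x_ix_j .$$
*If an $s$-state satisfies $\langle mh\rangle\ge\frac{\tau}{s}\langle mfg\rangle$ for all monomials $m$ of degree at most two, then $\langle fg\rangle=0$.*

**Proof.** Let $\theta$ and $R$ attain $\beta=\beta(S)$, and put $M=(1-\theta)\beta$. Let $p$ be any non-negative combination of monomials of degree at most two. By (B1) and (S1),
$$\langle ph\rangle\le M\langle pf\rangle,\qquad\langle ph\rangle\le M\langle pg\rangle.\tag{3}$$
The matrix $Y=(\langle px_ix_j\rangle)$ is entrywise non-negative and positive semidefinite, with trace $s\langle p\rangle$. Hence $\sum_{i\in S,j\notin S}R_{ij}Y_{ij}\le\frac12\|R\|\,s\langle p\rangle$, and (B2) gives
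$$\langle ph\rangle\le\frac Ms\langle pfg\rangle+\frac{\theta^2\beta s}{2}\langle p\rangle.\tag{4}$$
Take $p=fg$ in (4). By the hypothesis, the first term on the right is at most $\frac M\tau\langle fgh\rangle\le(1-\theta)\langle fgh\rangle$. Therefore
$$2\langle fgh\rangle\le\theta\beta s\langle fg\rangle.$$
Now use the hypothesis with $m=1$, then (S2), and then (3) with $p=g^2$ and $p=f^2$:
$$
\begin{aligned}
\tau s\langle fg\rangle\le s^2\langle h\rangle&=\langle g^2h\rangle+\langle f^2h\rangle+2\langle fgh\rangle\\
&\le M\langle g^2f+f^2g\rangle+\theta\beta s\langle fg\rangle=\beta s\langle fg\rangle .
\end{aligned}
$$
Since $\tau>\beta$ and $\langle fg\rangle\ge0$, the claim follows. ∎

In particular, if $A\subseteq S$ and $U\subseteq V\setminus S$ are non-empty and $a+u=s$, then
$$E(A,U)\le\beta(S)\,au/s.\tag{5}$$
Otherwise, evaluation at $A\cup U$ with $\tau=sE(A,U)/(au)$ would contradict the lemma.

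### 4.2 How Communities Overlap

**Lemma 3.** *Let $S$ and $T$ be distinct communities with $2\le t\le s$, and suppose that $A=S\cap T$ is non-empty. Then*
$$\lambda(T)>\lambda(S)\max\{t/s,\;1-a/s\}.\tag{6}$$
*Moreover, $t<s$ and $a>t/2$.*

**Proof.** Scale the weights so that $\lambda(S)=1$. The set $W=S\setminus T$ is non-empty, and $E(A,W)\ge a(s-a)/s$ by (1). All these edges lie on the boundary of $T$.

The row sums of $B_T$ give $\beta(T)\ge1-a/s$. If $a=t$, its column sums give $\beta(T)\ge t/s$. If $a<t$, averaging gives a subset $W'\subseteq W$ of size $t-a$ with $E(A,W')\ge a(t-a)/s$, and (5) applied to $T$ again gives $\beta(T)\ge t/s$. Since $\lambda(T)>\beta(T)$, this proves (6). If $t=s$, then (6) and symmetry give $\lambda(T)>\lambda(S)>\lambda(T)$. So $t<s$.

Suppose that $\alpha=a/t\le1/2$, and put $U=T\setminus S$. By (6),
$$(1+\alpha)\lambda(T)>\alpha t/s+(1-a/s)=1.$$
Let $\theta$ attain $\beta(S)<1$. Inequality (1) for $T$, together with (B1) and (B2) for $S$, gives
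$$\lambda(T)\frac{au}{t}\le E(A,U)\le\min\Bigl\{(1-\theta)a,\;(1-\theta)\frac{au}{s}+\theta^2\sqrt{au}\Bigr\}.$$
The first bound yields $(1-\alpha)\lambda(T)\le1-\theta$. The second, with $t/s<\lambda(T)$, yields $\lambda(T)\sqrt{\alpha(1-\alpha)}<\theta$. Substituting $\lambda(T)>1/(1+\alpha)$ in both, we obtain
$$\frac{\sqrt{\alpha(1-\alpha)}}{1+\alpha}<\theta<\frac{2\alpha}{1+\alpha}.$$
Comparing the outer terms shows that $\alpha>1/5$. The left inequality and $\theta\le1/3$ give $(5\alpha-1)(2\alpha-1)>0$. Hence $\alpha>1/2$, a contradiction. ∎

**Corollary 4.** *In every graph, the intersection graph of the communities is chordal.*

**Proof.** Order the communities by non-decreasing size. Every later community that meets $T$ contains more than half of $T$. This is Lemma 3 for $t\ge2$, and it is trivial for $t=1$. So any two such communities meet, and the order is a perfect elimination ordering. ∎

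A maximum weight independent set in a chordal graph can be found in polynomial time (Frank, 1976). Combining this with a search based on Lemma 2 gives our main algorithmic result.

**Theorem 5.** *There is a deterministic algorithm that, given a graph $G$ with rational weights and $0<\varepsilon<1$, finds a clustering $C$ with*
$$Q_{\rm margin}(G,C)\ge\max_DQ_{\rm margin}(G,D)-\varepsilon,$$
*in time polynomial in the encoding length of $G$ and in $\log(1/\varepsilon)$.*

The proof is in Appendix A.

## 5 Recovery of Planted Communities

Locality alone does not guarantee that a cluster survives distant changes, since changes to the optimum could spread from one cluster to the next. For $Q_{\rm margin}$ there is a criterion that rules this out.

**Lemma 6.** *Let $S$ be a community with $s\ge2$ that meets no smaller community, and suppose that*
$$\Delta=q(S)-2b(S)/(s+1)!>0.$$
*Then every clustering that does not have $S$ as a cluster is at least $\Delta$ below the optimum.*

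**Proof.** By Lemma 3, any other community $T$ that meets $S$ is larger than $S$ and contains more than half of it. So a clustering contains at most one such $T$, and $q(T)\le2b(S)/(s+1)!$ by (2). Replace all clusters that meet $S$ by $S$ itself and singletons. This gains at least $\Delta$. ∎

As an example, let $S$ be a loopless clique with unit weights, $s\ge5$ and $b(S)\le1$. Taking $\theta=1/3$ and $R=\frac{s}{s+6}B_S$ shows that $\beta(S)\le9s/(s+6)$. The margin is therefore at least $s(s-3)/(s+6)>2/(s+1)$. A smaller community $T$ that meets $S$ would have $\lambda(T)>t\ge2$ by (6). This is impossible for $T\subset S$, and otherwise it contradicts (2). So $S$ is a cluster of every optimum. In particular, a ring of such cliques is resolved at any length.

We now turn to sparse communities with heavy boundaries. Put $\eta_s=1/(50\,r(s))$.

**Definition 5 (Clear set).** Let $0<\mu<1/2$ and $\kappa=\mu/(1-\mu)$. A set $S$ with $s\ge2$ and without self loops is *$\mu$-clear* if there are a number $d>0$ and a matrix $R$ such that

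- **(C1)** $\|L_S-d(I-J/s)\|\le\eta_sd$,
- **(C2)** $b(S)\le\kappa d$, and
- **(C3)** $B_S\le\kappa\frac dsJ+R$ entrywise, with $\|R\|\le\eta_sd$.

Condition (C1) says that $S$ spectrally resembles a random graph of degree $d$. By (C2), each member sends at most about a fraction $\mu$ of its weight outside, and no outsider is attached as strongly as a member. By (C3), the boundary is sparser than the inside, up to noise. Nothing is assumed about edges with no endpoint in $S$.

**Theorem 7.** *For every $0<\mu<1/2$ there is an $s_0$ such that, in every graph, each $\mu$-clear set with at least $s_0$ nodes is a cluster of every $Q_{\rm margin}$-optimal clustering.*

**Corollary 8.** *There is an absolute constant $K$ with the following property. Fix $0<\mu<1/2$ and put $\kappa=\mu/(1-\mu)$. Let $C$ be any clustering of $n$ nodes, and join distinct nodes independently by unit edges with probabilities $p_{ij}$. Suppose that for each $S\in C$,*

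- *all pairs inside $S$ have the same probability $p_S$, with $p_Ss\ge K\log n\,(\log\log n)^2$, and*
- *for each $i\in S$ we have $\max_{j\notin S}p_{ij}\le\kappa p_S$ and $\sum_{j\notin S}p_{ij}\le\kappa p_Ss$.*

*Then, for large $n$, with probability at least $1-5/n$ the clustering $C$ is the unique optimum of $Q_{\rm margin}$, and the algorithm of Theorem 5 returns it in polynomial time.*

Appendices B and C contain the proofs. Neither the quality function nor the algorithm is told $\mu$, the densities, the cluster sizes or the number of clusters.

## 6 A Barrier at Mixing One Half

Planted communities can remain easy to detect when the mixing exceeds $1/2$. One might therefore hope to keep the guarantee of Theorem 7 and also handle larger mixing, at least for random noise. We show that additivity and monotonicity exclude this. We need only a weak form of the guarantee.

**Definition 6 (Tolerance).** A quality function *tolerates mixing $\mu$* if there is an $s_0$ such that every clustering into $\mu$-clear sets of at least $s_0$ nodes is the unique optimum of its graph.

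**Definition 7 (Planted clique graph).** Let $0<\nu<1$ and $\gamma=\nu/(1-\nu)$. The random graph $G_{s,\nu}$ has $n=s^7$ nodes, partitioned into loopless cliques of size $s$. Nodes in different cliques are joined independently with probability $\gamma s/n$. All edges have weight one.

The mixing of the cliques tends to $\nu$ as $s\to\infty$.

**Theorem 9.** *Let $0<\mu<1/2$ and $1-\mu\le\nu<1$. Let $Q$ be additive and monotonic, and suppose that it tolerates mixing $\mu$. Then, with probability tending to one as $s\to\infty$, the clustering $C$ into planted cliques satisfies*
$$Q(G_{s,\nu},C)<Q(G_{s,\nu},\{V\}).$$

The idea is to connect copies of a graph in such a way that the clusters of $C$ see no change, while a different clustering becomes clear.

Call two nodes of a cluster *linked* if they have a common neighbor outside that cluster. Let $\varphi:V\to\mathbb Z_\ell$ take equal values on linked nodes. The *twisted cover* $G^\varphi$ has node set $V\times\mathbb Z_\ell$. The weight between $(i,y)$ and $(j,z)$ is $E(i,j)$ if either

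- $i\not\sim_Cj$ and $y=z$, or
- $i\sim_Cj$ and $y-z=\varphi(i)-\varphi(j)$,

and it is zero otherwise. This graph has two natural clusterings. The first, $C^\varphi$, consists of the sets $S_y=\{(i,y+\varphi(i)):i\in S\}$ for $S\in C$ and $y\in\mathbb Z_\ell$. The second, $D$, consists of the *layers* $V\times\{y\}$.

**Lemma 10.** *If $Q$ is additive and monotonic, then*
$$Q(G^\varphi,C^\varphi)=\ell\,Q(G,C)\qquad\text{and}\qquad Q(G^\varphi,D)\le\ell\,Q(G,\{V\}).$$

**Proof.** Let $j\in N(S)$. All neighbors of $j$ in $S$ have the same value of $\varphi$, so exactly one copy of $j$ is adjacent to $S_y$. Projection to $V$ is therefore a bijection from $S_y\cup N(S_y)$ to $S\cup N(S)$ of the kind required in Definition 1. This proves the equality.

For the inequality, delete all edges between layers, and raise the weight between $(i,y)$ and $(j,y)$ to $E(i,j)$. By monotonicity the quality of $D$ does not decrease. The result consists of $\ell$ disjoint copies of $G$, each forming one cluster. ∎

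Appendix D proves Theorem 9 by choosing $\varphi$ so that the layers are $\mu$-clear. It also proves the next proposition, which shows that $G_{s,\nu}$ itself is neither hard nor ambiguous.

**Proposition 11.** *Fix $0<\mu<1/2<\nu<1$. With probability tending to one, $G_{s,\nu}$ has no $\mu$-clear set, and two nodes lie in the same planted clique if and only if they have at least three common neighbors.*

Tolerance and recovery of these cliques are thus demands on different graphs. They come into conflict through additivity and monotonicity.

## 7 Conclusion and Open Questions

We have constructed a single quality function that satisfies the six axioms, can be maximized to any precision in polynomial time, and recovers large clear communities at every mixing below $1/2$. On the graphs $G_{s,\nu}$ its threshold is exactly $1/2$, by Corollary 8 and Theorem 9. No additive monotonic function with the same tolerance has a higher threshold. Table 1 summarizes the results.

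| Input | Behavior of $Q_{\rm margin}$ | Result |
|---|---|---|
| Any rational weighted graph | maximized to any precision in polynomial time | Theorem 5 |
| Large $\mu$-clear set, $\mu<1/2$ | a cluster of every optimum | Theorem 7 |
| $G_{s,\nu}$ with $\nu<1/2$ | recovers the cliques with high probability | Corollary 8 |
| $G_{s,\nu}$ with $\nu>1/2$ | fails with high probability, as does every additive monotonic function with its tolerance | Theorem 9 |

*Table 1: Summary of the guarantees and their limit.*

The construction is not a practical method. The running time is a polynomial of high degree, the constants are large, and clusters without a positive margin all receive the same score. It would be useful to find a faster version, and one that allows very unequal degrees within a community.

Theorem 9 assumes additivity, and we do not know whether the locality axiom can replace it. The theorem also uses tolerance of structured boundaries. If recovery is required only on random graphs, can an additive function satisfying the axioms pass mixing $1/2$ and still be maximized in polynomial time on all graphs?

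## Appendix A. Proof of Theorem 5 (The Margin Can Be Maximized in Polynomial Time)

Rescale the weights, and $\varepsilon$ with them, so that all weights lie in $[0,1]$. Then $\lambda(S)\le n$ for all $S$. We may assume $n\ge2$ and $\varepsilon<1$. Put $\xi=\varepsilon/(4n)$.

**A test for pairs.** Given $2\le s\le n$, distinct nodes $i,j$, and a rational $\tau\in[0,n+1]$, we look for an $s$-state with $\langle x_ix_j\rangle=1$ and
$$\sum_{\{k,l\}}\Bigl(E(k,l)-\frac\tau s\Bigr)\langle mx_kx_l\rangle(e_k-e_l)(e_k-e_l)^\top\succeq0\tag{7}$$
for all monomials $m$ of degree at most two. This is a semidefinite feasibility problem in $O(n^4)$ bounded variables.

Relax it by allowing an error $\zeta$ in each linear constraint, and by replacing $\succeq0$ with $\succeq-\zeta I$. If the exact problem is feasible, the relaxed one contains a ball of radius $\zeta/n^{O(1)}$. So the ellipsoid method (Grötschel et al., 1988) either finds a relaxed solution or certifies that there is no exact solution, in time polynomial in the input and $\log(1/\zeta)$. The test answers *yes* in the first case and *no* in the second.

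Take $\zeta=\xi/n^{K'}$ for a large absolute constant $K'$. We claim that, for every set $S$ of size $s$ and every $i\in S$:

1. if $j\in S$ and $\tau\le\lambda(S)$, the answer is yes;
2. if $j\notin S$ and $\tau\ge\beta(S)+\xi$, the answer is no.

For the first claim, evaluation at $S$ is an exact solution, because $L_S\succeq\tau(I-J/s)$.

For the second, testing (7) on the indicator vector of $S$ gives the hypothesis of Lemma 2. The proof of that lemma derives $(\tau-\beta)s\langle fg\rangle\le0$ by combining polynomially many constraints. All multipliers are polynomially bounded, since $\beta<\tau\le n+1$ and $1/\theta\le r(n)$. In the relaxed problem the trace bound is applied to $Y$ plus a multiple of $I$ of size at most $n^{O(1)}\zeta$. Hence a relaxed solution satisfies $\langle fg\rangle\le n^{O(1)}\zeta/\xi<1/2$. But $x_ix_j$ is one of the terms of $fg$, so $\langle fg\rangle\ge1-n^2\zeta>1/2$. There is therefore no relaxed solution.

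**Listing candidates.** Bisect the interval $[0,n+1]$, raising its lower end after a yes and lowering its upper end after a no, until its length is at most $\xi$. Call the final lower end $\tau_s(i,j)$. For $i\in S$, the two claims give
$$\tau_s(i,j)>\lambda(S)-\xi\ \text{ if }j\in S\setminus\{i\},\qquad\tau_s(i,j)<\beta(S)+\xi\ \text{ if }j\notin S.$$
For each $i$ and $s$, list the set consisting of $i$ and the $s-1$ other nodes with the largest values $\tau_s(i,j)$, breaking ties arbitrarily. Also list all singletons. The list has at most $n^2$ members, and it contains every community with margin at least $2\xi$.

**Choosing clusters.** The margin of a listed set can be estimated to within $\xi$ in polynomial time. Indeed, $\lambda(S)$ is an eigenvalue, and
$$\beta(S)=\min_{\theta\in\Theta_s}\min_R\max\Bigl\{\frac{b(S)}{1-\theta},\ \frac{\|R\|}{\theta^2},\ \max_{i,j}\frac{s\,(B_S-R)_{ij}}{1-\theta}\Bigr\}.$$
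For each $\theta$, the inner problem minimizes a Lipschitz convex function, and $R$ may be restricted to a box of polynomial size.

Keep the sets whose estimated margin exceeds $\xi$. They are all communities, and they include every community with margin above $2\xi$. Weight each by its estimated margin divided by $s!$. By Corollary 4, Frank's algorithm finds a disjoint subfamily of maximum weight. Complete it to a clustering with singletons, whose scores are non-negative.

An optimal clustering has at most $n$ clusters. Ignoring those with margin at most $2\xi$ costs at most $2n\xi$, and the estimation errors cost at most another $2n\xi$. The total loss is at most $\varepsilon$. ∎

## Appendix B. Proof of Theorem 7 (Clear Sets Are Recovered)

Let $S$ be $\mu$-clear, and scale the weights so that $d=1$. Write $\rho=1/r(s)$ and $\eta=\rho/50$. Both tend to zero as $s\to\infty$. We verify the hypotheses of Lemma 6.

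**The margin is large.** Since $\kappa<1$, we can fix $\theta\in\{1/3,1/4,\dots\}$ with $\kappa\le(1-\theta)^2$. For large $s$ we have $\theta\in\Theta_s$ and $\eta\le\theta^2(1-\theta)$. Then (C2) and (C3) give $\beta(S)\le1-\theta$, while (C1) gives $\lambda(S)\ge1-\eta$. For large $s$ the margin is at least $\theta-\eta\ge3/(s+1)$. As $b(S)\le1$,
$$\Delta\ge1/(s+1)!.\tag{8}$$

**No smaller community meets $S$.** Suppose that $T$ is one, and put $A=T\cap S$ and $U=T\setminus S$. Since $S$ has no self loops, $t\ge2$. Lemma 3 gives $a>t/2$, so $a\ge2$ and $u<a$. It also gives
$$\lambda(T)>(1-\eta)\,t/s\qquad\text{and}\qquad\lambda(T)>(1-\eta)/2>0.49.\tag{9}$$

*Case 1: $u\ge\rho t/2$.* Here $au\ge\rho t^2/4$. By (2), (C3) and (9),
$$\lambda(T)\le\kappa\frac ts+\frac{\eta t}{\sqrt{au}}\le\frac{\kappa}{1-\eta}\lambda(T)+\frac{\sqrt\rho}{25}.$$
For large $s$ this contradicts $\lambda(T)>0.49$.

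*Case 2: $u<\rho t/2$.* The slack of $T$ is at least $1/r(t)\ge\rho$, so all column sums of $B_T$ are below $(1-\rho)\lambda(T)$. Comparing with (1) for $A\subset S$ gives
$$(1-\rho)\lambda(T)>(1-\eta)\frac as>(1-\eta)\Bigl(1-\frac\rho2\Bigr)\frac ts.$$
We have $1-\rho\le(1-\rho/2)^2$ and $1-\rho/2\le(1-\eta)(1-\rho/4)$. Hence
$$t/s<(1-\rho/4)\lambda(T).\tag{10}$$

Next we bound $\lambda(T)$ from above. By (C1) and (1),
$$E(A,A)=\sum_{i\in A}(L_S)_{ii}-E(A,S\setminus A)\le\frac{a(a-1)}s+2\eta a.$$
By (C3) and $u<a$, we also have $E(A,U)\le au/s+\eta a$. Let $P$ be the orthogonal projection onto the vectors that are supported on $A$ and sum to zero. It has rank $a-1$, and its range is orthogonal to the constant vector on $T$. Therefore
$$(a-1)\lambda(T)\le\operatorname{tr}(PL_T)=E(A,A)+(1-1/a)E(A,U).$$
Dividing by $a-1\ge a/2$ gives $\lambda(T)\le t/s+5\eta$. With (10) this implies $\lambda(T)<20\eta/\rho=0.4$, which contradicts (9).

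Lemma 6 now applies, and every requirement on $s$ depended only on $\mu$. ∎

## Appendix C. Proof of Corollary 8 (Planted Partitions Are Recovered)

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Z_k$ be independent $n_1\times n_2$ matrices with mean zero and norm at most $c$. Suppose that $\sum\mathbb E Z_kZ_k^\top$ and $\sum\mathbb E Z_k^\top Z_k$ have norm at most $v$. Then
$$\Pr\Bigl[\bigl\|\textstyle\sum Z_k\bigr\|\ge y\Bigr]\le(n_1+n_2)\exp\Bigl(-\frac{y^2}{2v+2cy/3}\Bigr).\tag{11}$$

Fix $S\in C$ and put $d=p_Ss$, so that $\mathbb EL_S=d(I-J/s)$. Apply (11) with $y=\eta_sd$ to

- $L_S-\mathbb EL_S$, with $c=2$ and $v=2d$,
- $R=B_S-\mathbb EB_S$, with $c=1$ and $v=d$, and
- each of the $n$ centered row and column sums of $B_S$, with $c=1$ and $v=d$.

All these deviations are below $\eta_sd$, except with probability $5n\exp(-\eta_s^2d/6)$. Since $r(s)=O(\log\log n)$, a large enough $K$ ensures $\eta_s^2d\ge18\ln n$. The failure probability over all clusters is then at most $5/n$.

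Because $s\ge d$, all cluster sizes tend to infinity with $n$. So eventually $\kappa+\eta_s\le\kappa'=(1+\kappa)/2$, and every cluster is $\mu'$-clear for $\mu'=\kappa'/(1+\kappa')<1/2$. By Theorem 7, $C$ is the unique optimum. By (8) and $d\ge1$, every other clustering is at least $1/(n+1)!$ worse. So Theorem 5 with $\varepsilon=1/(n+2)!$ returns $C$, and $\log(1/\varepsilon)=O(n\log n)$. ∎

## Appendix D. Proofs of Theorem 9 and Proposition 11 (The Barrier)

Write $G=G_{s,\nu}$ and $p=\gamma s/n$. Constants may depend on $\mu$ and $\nu$. We first establish two properties that hold with probability tending to one.

Let $L$ be the Laplacian of the edges between cliques. Its expectation differs from $\gamma s(I-J/n)$ by $p$ times the Laplacian of the cliques, a matrix of norm $ps=o(1)$. By (11) we may thus assume
$$\|L-\gamma s(I-J/n)\|=O(\sqrt{s\log s}).\tag{12}$$

A node can be linked to two others through two outside nodes or through one. The expected number of such configurations is at most
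$$ns^2(n^2p^4+np^3)=O(s^6/n)=o(1).$$
So we may also assume that the linked pairs form a matching.

**Proof of Theorem 9.** Take $\ell=s$. Choose $\varphi$ so that two distinct nodes of a clique have the same value exactly when they are linked. We show that each layer of $G^\varphi$ is $\mu$-clear with $d=\gamma s$. Note that $\eta_nd$ has order $s/\log\log s$.

A layer contains a copy of every edge between cliques, together with the matching of linked pairs. The Laplacian of a matching has norm at most $2$, so (12) gives (C1) for large $s$.

Only copies of clique edges leave a layer, so the row sums of its boundary matrix $B$ are at most $s-1$. The neighbors that an outside node has in the layer belong to one clique and share a value of $\varphi$, so the column sums are at most $2$. The condition $\mu+\nu\ge1$ is equivalent to $\kappa\gamma\ge1$. Hence $\kappa d\ge s$, and (C2) holds. Finally, $\|B\|$ is at most the geometric mean of the largest row sum and the largest column sum, which is below $\sqrt{2s}$. So (C3) holds with $R=B$.

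Since $Q$ tolerates mixing $\mu$, the layers form the unique optimum for large $s$. Lemma 10 gives
$$s\,Q(G,C)=Q(G^\varphi,C^\varphi)<Q(G^\varphi,D)\le s\,Q(G,\{V\}).\qquad∎$$

**Proof of Proposition 11.** Two nodes of a clique have at least $s-2$ common neighbors. Two nodes of different cliques have three or more with probability at most $(2sp+np^2)^3=O(s^{-15})$. There are fewer than $s^{14}$ such pairs, which proves the statement about common neighbors.

Suppose that, for infinitely many $s$, some graph satisfying (12) has a $\mu$-clear set $T$ with parameter $d$. Pass to a subsequence on which $t/n$ converges. By (12), every node has degree $(1+\gamma+o(1))s$. Conditions (C1) and (C2) then give $d=\Theta(s)$ and $t=\Omega(s)$. Hence $\eta_t=o(1)$, and all degrees inside $T$ are $(1+o(1))d$.

If $t/n\to0$, then by (12) the nodes of $T$ have on average at least $(\gamma-o(1))s$ outside neighbors. This forces $d\le(1+o(1))s$, and contradicts (C2) because $\gamma>1>\kappa$.

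Otherwise $T$ contains a set $A$ of $a=\Theta(s)$ nodes from one clique, with $a/t\to0$. Then
$$E(A,T\setminus A)\le(1+o(1))da-a(a-1),$$
while (1) gives $E(A,T\setminus A)\ge(1-o(1))da$. So $a=o(s)$, again a contradiction. ∎
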